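\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,foot=1cm,bottom=4cm]{geometry}

\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vw}{{\bf w}}
\newcommand{\vC}{{\bf C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\BSR}{\mathrm{BSR}}
\newcommand{\BS}{\mathrm{BSR}_{\mathrm{simple}}}
\newcommand{\BD}{\mathrm{BSR}_{\mathrm{diag}}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{example}[Thm]{Example}
\newtheorem{remark}[Thm]{Remark}
\newtheorem{conjecture}[Thm]{Conjecture}

\begin{document}

\title{On the Nearly Quadratic SOS Rank of\\ Simple and Diagonal Biquadratic Forms}
\author{Claude}
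\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the growth exponent of the maximum sum-of-squares (SOS) rank of simple biquadratic forms, that is, of sums of distinct monomials $x_i^2y_j^2$.
In $n\times n$ variables, Xu, Cui and Qi obtained the lower bound $2n$, and later the Zarankiewicz number, which has order $n^{3/2}$.
We construct simple forms of SOS rank at least $n^2\exp(-(\sqrt2+o(1))\sqrt{\ln n\ln\ln n})=n^{2-o(1)}$, and we extend the construction to $m\times n$ variables.
In the other direction, we show that $O(n^2/\ln n)$ squares suffice for every simple form, and that $O(n^2/(\ln n)^{1/3})$ squares suffice for every diagonal form with nonnegative coefficients.
Thus both classes have growth exponent $2$, yet both need only a vanishing fraction of the squares required by general SOS biquadratic forms.

\medskip

\textbf{Keywords.} Biquadratic forms, SOS rank, simple forms, diagonal forms, Zarankiewicz number, Reed--Solomon codes.

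\medskip
\textbf{AMS subject classifications.} 11E25, 14P10, 05C35, 15A69, 90C22.
\end{abstract}

\section{Introduction}
Let $\vx=(x_1,\dots,x_m)$ and $\vy=(y_1,\dots,y_n)$.
A real biquadratic form $P$ is a \emph{sum of squares (SOS)} if
\[
P(\vx,\vy)=\sum_{t=1}^R L_t(\vx,\vy)^2
\]
for some real bilinear forms $L_t$, and the least such $R$ is its \emph{SOS rank} $\sos(P)$.
A form $\sum_{i,j}a_{ij}x_i^2y_j^2$ is \emph{diagonal}, and it is \emph{simple} if every $a_{ij}$ is $0$ or $1$.
We write $\BSR(m,n)$, $\BD(m,n)$ and $\BS(m,n)$ for the largest SOS rank of an $m\times n$ form that is, respectively, SOS, diagonal with all $a_{ij}\ge0$, and simple.

Xu, Cui and Qi \cite{XCQ26a} proved that $\BS(m,n)\ge m+n$ for $m,n\ge3$, with equality for $m=n=3$.
The best lower bound we know of is $\BS(m,n)\ge z(m,n)$ \cite{CQX26}, where the Zarankiewicz number $z(m,n)$ is the largest number of edges in an $m\times n$ bipartite graph without $4$-cycles.
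It is exact for $4\times3$ forms \cite{XCQ26b}, and $z(n,n)$ has order $n^{3/2}$ \cite{KST54}.
The refinements in \cite{LQ26,QCX26} add squares of binomials and so leave the class of simple forms.
For unrestricted forms, Blekherman, Dunbar and Zhou \cite{BDZ26} showed that
\begin{equation}\label{eq:BDZ}
\bigl(1-\tfrac1{\sqrt2}+o(1)\bigr)n^2\le\BSR(n,n)\le\bigl(\tfrac1{\sqrt2}+o(1)\bigr)n^2 .
\end{equation}
Their lower bound is a dimension count, which does not apply to simple or diagonal forms.
For these two classes we prove the following.

\begin{itemize}
\item For each prime power $q$ and each $1\le k\le q$, an explicit $q^k\times q^k$ simple form has SOS rank at least $\frac{q^k}{k}\binom q{k-1}$ (Theorem~\ref{thm:square}).
\item For $3\le m\le n$ and $L=\sqrt{\ln m\ln n}$, we have
$\BS(m,n)\ge mn\,e^{-(\sqrt2+o(1))\sqrt{L\ln L}}$.
In particular $\BS(n,n)=n^{2-o(1)}$. This is our main result (Theorem~\ref{thm:main}).
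\item With $\mu=\min\{m,\ln n\}$, we have $\BS(m,n)=O(mn/\mu)$ and $\BD(m,n)=O(mn/\mu^{1/3})$ (Theorems~\ref{thm:simple-upper} and~\ref{thm:diagonal}).
\item For $m\le n$, the bound $m+n$ has the correct order if and only if $m=O(\ln n)$ (Corollary~\ref{cor:linear}).
\end{itemize}
The main lower bound uses two ideas from other areas: Balla's inequality between semidefinite rank and vector chromatic number \cite{Ba23}, and the Reed--Solomon graphs that Karthik and Manurangsi \cite{KM18} used for the closest pair problem.
We prove what we need about both.
A factor $n^{o(1)}$ remains between our bounds on $\BS(n,n)$, and we expect the upper bound to give the true order (Conjecture~\ref{conj:order}).

\section{Simple Biquadratic Forms}
Write $[m]=\{1,\dots,m\}$, and call $(i,j)\in[m]\times[n]$ the \textbf{cell} in row $i$ and column $j$.
The simple forms are
\[
P_G(\vx,\vy)=\sum_{(i,j)\in G}x_i^2y_j^2,\qquad G\subseteq[m]\times[n].
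\]
Two cells $(i,j),(k,l)\in G$ are \textbf{opposite} if $i\ne k$, $j\ne l$, and both $(i,l)$ and $(k,j)$ lie in $G$.

Given a decomposition $P_G=\sum_{t=1}^R L_t^2$ with $L_t=\sum_{i,j}c_{ij}^{(t)}x_iy_j$, put $\vC_{ij}=(c_{ij}^{(1)},\dots,c_{ij}^{(R)})$ and
\[
M=(\vC_e\cdot\vC_{e'})_{e,e'\in G}.
\]
This \textbf{Gram matrix} is positive semidefinite and has rank at most $R$.
We start from the orthogonality relations used in \cite{CQX26,XCQ26a}.

\begin{Lem}\label{lem:gram}
We have $M_{ee}=1$ for all $e\in G$, and $M_{ee'}=0$ whenever $e,e'$ are distinct and not opposite.
\end{Lem}
\begin{proof}
The coefficient of $x_i^2y_j^2$ in $\sum_tL_t^2$ is $\|\vC_{ij}\|^2$.
So $\vC_{ij}$ is a unit vector for $(i,j)\in G$ and is zero otherwise.
For $i\ne k$ and $j\ne l$, the monomials $x_i^2y_jy_l$, $x_ix_ky_j^2$ and $x_ix_ky_jy_l$ are absent from $P_G$, which gives
\[
\vC_{ij}\cdot\vC_{il}=0,\qquad \vC_{ij}\cdot\vC_{kj}=0,\qquad
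\vC_{ij}\cdot\vC_{kl}+\vC_{il}\cdot\vC_{kj}=0 .
\]
If $(i,l)\notin G$ or $(k,j)\notin G$, the last relation reads $\vC_{ij}\cdot\vC_{kl}=0$.
\end{proof}

If no two cells are opposite, then $M=I$ and $\sos(P_G)=|G|$. This is the bound $z(m,n)$.
To exceed it we must allow opposite cells.
A first step comes from Rosenfeld's theorem on almost orthogonal vectors \cite{Ro91}, whose trace proof we repeat in our setting.

\begin{Prop}\label{prop:K33}
If $G$ contains no set $I\times J$ with $|I|=|J|=3$, then $\sos(P_G)\ge|G|/2$.
\end{Prop}
\begin{proof}
Take a decomposition with $R$ squares and let $H=M-I$.
The rows and columns of three pairwise opposite cells would form a forbidden set $I\times J$.
Hence $\tr H=\tr H^3=0$ by Lemma~\ref{lem:gram}.
The eigenvalues of $H$ are at least $-1$, and at least $|G|-R$ of them equal $-1$.
The polynomial $\varphi(\lambda)=\lambda^3-3\lambda+2=(\lambda-1)^2(\lambda+2)$ is nonnegative for $\lambda\ge-1$, and $\varphi(-1)=4$.
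Therefore $2|G|=\tr\varphi(H)\ge4(|G|-R)$.
\end{proof}

\begin{example}[A simple form beyond the Zarankiewicz number]\label{ex:small}
Let $m=6$ and $n=40$, and let each of the twenty $3$-subsets of $[6]$ be the support of exactly two columns of $G$.
Then $\sos(P_G)\ge60$, whereas $z(6,40)\le55$.
\end{example}
\begin{proof}
Proposition~\ref{prop:K33} applies with $|G|=120$.
In a graph without $4$-cycles, the column degrees satisfy $\sum_j\binom{d_j}2\le\binom62$.
Since $d_j\le1+\binom{d_j}2$, there are at most $40+15$ edges.
\end{proof}

\subsection{Extension to Dense $n\times n$ Simple Forms}
A support as in Proposition~\ref{prop:K33} has only $O(n^{5/3})$ cells \cite{KST54}.
For denser supports we use a vector coloring, in the sense of \cite{KMS98}, of the graph of opposite cells.
The next lemma is Balla's inequality \cite{Ba23} for this graph.

\begin{Lem}\label{lem:coloring}
Let $A\ge0$ and $B>0$.
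Suppose that vectors $\vu_e$, $e\in G$, in a Euclidean space satisfy $\|\vu_e\|^2\le A$ for all $e$, and $\vu_e\cdot\vu_{e'}\le-B$ for all opposite $e,e'$.
Then
\[
\sos(P_G)\ge\frac{B}{A+B}\,|G| .
\]
\end{Lem}
\begin{proof}
Take a decomposition with $R$ squares. By Lemma~\ref{lem:gram},
\[
0\le\Bigl\|\sum_{e\in G}\vC_e\otimes\vC_e\otimes\vu_e\Bigr\|^2
=\sum_{e,e'\in G}M_{ee'}^2\,(\vu_e\cdot\vu_{e'})
\le A|G|-B\sum_{e\ne e'}M_{ee'}^2 .
\]
Hence $\tr M^2\le(1+A/B)|G|$.
Since $M$ has at most $R$ nonzero eigenvalues, the Cauchy--Schwarz inequality gives
\[
|G|^2=(\tr M)^2\le R\tr M^2\le R\,(1+A/B)\,|G| . \qedhere
\]
\end{proof}

Let $q$ be a prime power.
For $f\in\F_q[z]$, let $\chi_f\in\R^{\F_q\times\F_q}$ be the indicator vector of the set $\{(c,f(c)):c\in\F_q\}$.
Then
\begin{equation}\label{eq:agree}
\|\chi_f\|^2=q,\qquad \chi_f\cdot\chi_g=|\{c\in\F_q:f(c)=g(c)\}|\le\deg(f-g)\quad(f\ne g).
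\end{equation}
The support in the following theorem is the Reed--Solomon graph of \cite{KM18}.

\begin{Thm}\label{thm:square}
Let $1\le k\le q$ and $n=q^k$.
Index the rows by the polynomials $f\in\F_q[z]$ of degree less than $k$, including $0$, and the columns by the monic polynomials $g\in\F_q[z]$ of degree $k$.
Let $G$ consist of the cells $(f,g)$ for which $g-f$ has $k$ distinct roots in $\F_q$.
Then the $n\times n$ simple form $P_G$ satisfies
\[
\sos(P_G)\ge\frac{q^k}{q-k+1}\binom qk=\frac{q^k}{k}\binom q{k-1}.
\]
\end{Thm}
\begin{proof}
A cell of $G$ is determined by $f$ and the set of roots of $g-f$, and both are arbitrary. So $|G|=q^k\binom qk$.
For $(f,g)\in G$ put $\vu_{(f,g)}=\chi_f-\chi_g$. By \eqref{eq:agree}, $\|\vu_{(f,g)}\|^2=2(q-k)$.

Let $(f,g)$ and $(f',g')$ be opposite.
The polynomials $f-f'$ and $g-g'$ are nonzero and have degree at most $k-1$.
The cells $(f,g')$ and $(f',g)$ lie in $G$, so $\chi_f\cdot\chi_{g'}=\chi_{f'}\cdot\chi_g=k$. Thus
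\[
\vu_{(f,g)}\cdot\vu_{(f',g')}=\chi_f\cdot\chi_{f'}+\chi_g\cdot\chi_{g'}-2k\le-2 .
\]
Now apply Lemma~\ref{lem:coloring} with $A=2(q-k)$ and $B=2$.
\end{proof}

\begin{remark}
For fixed $k$ and $q\to\infty$, the bound equals $(1+o(1))\,n^{2-1/k}/k!$.
The case $k=2$ has the order of $z(n,n)$, and each larger $k$ gives a larger exponent.
\end{remark}

\subsection{A Nearly Quadratic Lower Bound for $\BS(m,n)$}
For general $m$ and $n$ we use polynomials of different degrees on the two sides, and we balance them by weights.

\begin{Lem}\label{lem:rectangular}
Let $q$ be a prime power with $q\le m\le n$. Put
\[
a=\lfloor\log_qm\rfloor,\qquad b=\lfloor\log_qn\rfloor,\qquad t=\lceil\sqrt{ab}\,\rceil+1 .
\]
If $t\le q$, then
\[
\BS(m,n)\ge\frac{mn}{q\,(t+1)^{t+2}} .
\]
\end{Lem}
\begin{proof}
Note that $1\le a\le b$ and $t\le b+1$.
Let $\mathcal F$ be the set of polynomials over $\F_q$ of degree at most $a$, and let $\mathcal G$ be the set of monic polynomials of degree $b+1$.
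Then $|\mathcal F|=q^{a+1}>m$ and $|\mathcal G|=q^{b+1}>n$. Define
\[
\Gamma=\{(f,g)\in\mathcal F\times\mathcal G:\chi_f\cdot\chi_g\ge t\}.
\]

\noindent\textbf{Step 1: Choosing the support.}
For a uniformly random pair $(f,g)\in\mathcal F\times\mathcal G$, the difference $g-f$ is uniform in $\mathcal G$.
It vanishes on a given $j$-subset of $\F_q$ with probability $q^{-j}$ if $j\le b+1$, and with probability $0$ otherwise.
Let $X$ be its number of distinct roots in $\F_q$.
The quantity $\binom Xt-t\binom X{t+1}$ is $0$ for $X<t$, is $1$ for $X\in\{t,t+1\}$, and is at most $0$ for $X\ge t+2$.
Taking expectations and using $\binom qt\ge(q/t)^t$, we obtain
\[
\Pr[X\ge t]\ge\binom qtq^{-t}-t\binom q{t+1}q^{-t-1}
\ge\frac1{t+1}\binom qtq^{-t}\ge\frac1{(t+1)t^t}.
\]
By averaging, there are an $m$-subset $\mathcal F'\subseteq\mathcal F$ and an $n$-subset $\mathcal G'\subseteq\mathcal G$ such that $G=\Gamma\cap(\mathcal F'\times\mathcal G')$ has at least $mn/((t+1)t^t)$ cells.

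\noindent\textbf{Step 2: Choosing the vectors.}
For $(f,g)\in G$ put $\vu_{(f,g)}=\sqrt b\,\chi_f-\sqrt a\,\chi_g$.
Let $B=2\sqrt{ab}$ and $A=(a+b)q-B$.
Since $\chi_f\cdot\chi_g\ge1$, we have $\|\vu_{(f,g)}\|^2\le A$.
If $(f,g)$ and $(f',g')$ are opposite, then $\chi_f\cdot\chi_{f'}\le a$ and $\chi_g\cdot\chi_{g'}\le b$ by \eqref{eq:agree}, while $\chi_f\cdot\chi_{g'}\ge t$ and $\chi_{f'}\cdot\chi_g\ge t$. Hence
\[
\vu_{(f,g)}\cdot\vu_{(f',g')}\le2ab-2t\sqrt{ab}\le-B .
\]
Finally, $(A+B)/B\le q\sqrt{b/a}\le qt$. Lemma~\ref{lem:coloring} gives
\[
\sos(P_G)\ge\frac{|G|}{qt}\ge\frac{mn}{q\,(t+1)^{t+2}} . \qedhere
\]
\end{proof}

\begin{Thm}[Main theorem]\label{thm:main}
Let $3\le m\le n$ and $L=\sqrt{\ln m\ln n}$. As $n\to\infty$, uniformly in $m$,
\[
\BS(m,n)\ge mn\,\exp\Bigl(-(\sqrt2+o(1))\sqrt{L\ln L}\Bigr).
\]
Consequently, $\BS(m,n)=(mn)^{1-o(1)}$.
\end{Thm}
\begin{proof}
We have $L\ge\sqrt{\ln n}\to\infty$, and all error terms below depend only on $L$.
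Put $\lambda=\sqrt{\frac12L\ln L}$, and let $q$ be the power of $2$ with $e^\lambda\le q<2e^\lambda$.
We must show that $\BS(m,n)\ge mn\,e^{-(2+o(1))\lambda}$.

\noindent\textbf{Case 1: $m<q$.}
A single full row has no opposite cells, so $\BS(m,n)\ge n>mn/q$, which suffices.

\noindent\textbf{Case 2: $m\ge q$.}
The integer $t$ of Lemma~\ref{lem:rectangular} satisfies
\[
t\le\frac L{\ln q}+2\le\sqrt{\frac{2L}{\ln L}}+2 .
\]
So $t\le q$ for large $L$, and
\[
(t+2)\ln(t+1)\le(1+o(1))\sqrt{\frac{2L}{\ln L}}\cdot\frac{\ln L}2=(1+o(1))\lambda .
\]
Thus $q(t+1)^{t+2}\le e^{(2+o(1))\lambda}$, and the lemma gives the claim.

The last assertion follows from $L\le\ln n$ and $\BS(m,n)\le mn$.
\end{proof}

When $n$ is far larger than $m$, a random support gives a better bound.

\begin{Prop}\label{prop:random}
For all $m,n\ge3$, we have $\BS(m,n)\ge\frac n5\sqrt{m/\ln n}$.
\end{Prop}
\begin{proof}
Let $\sigma=2\sqrt{m\ln n}$, and choose $\vw_1,\dots,\vw_n\in\{\pm1\}^m$ uniformly and independently.
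By Hoeffding's inequality \cite{Ho63}, $\Pr[\,|\vw_j\cdot\vw_l|>\sigma\,]\le2e^{-\sigma^2/(2m)}=2/n^2$ for $j\ne l$.
So for some choice, $|\vw_j\cdot\vw_l|\le\sigma$ for all $j\ne l$.
After replacing some $\vw_j$ by $-\vw_j$, the set $G=\{(i,j):(\vw_j)_i=1\}$ has at least $mn/2$ cells.

For $(i,j)\in G$ put $\vu_{(i,j)}=\sigma{\bf e}_i-\vw_j$, where ${\bf e}_i$ is the $i$-th standard basis vector.
Its squared norm is $A=\sigma^2-2\sigma+m$.
For opposite cells, $\vu_{(i,j)}\cdot\vu_{(k,l)}=\vw_j\cdot\vw_l-2\sigma\le-\sigma$.
With $B=\sigma$ we have $(A+B)/B\le\sigma+m/\sigma\le5\sigma/4$, and Lemma~\ref{lem:coloring} gives $\sos(P_G)\ge2mn/(5\sigma)$.
\end{proof}

\subsection{An Upper Bound for $\BS(m,n)$}
The upper bound combines the classical Hurwitz--Radon identities (see \cite{Sh00}) with Lupanov's method of grouping equal columns in a thin strip \cite{Lu56}.

\begin{Lem}\label{lem:HR}
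For $d,t\ge1$, the form $(x_1^2+\dots+x_d^2)(y_1^2+\dots+y_t^2)$ is a sum of at most $t+2^d$ squares of bilinear forms with integer coefficients.
\end{Lem}
\begin{proof}
Let $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $Z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $E_i=Z^{\otimes(i-1)}\otimes X\otimes I_2^{\otimes(d-i)}$.
These matrices are symmetric, square to the identity, and anticommute in pairs.
Hence $\|\sum_ix_iE_i\vy\|^2=\|\vx\|^2\|\vy\|^2$ for $\vy\in\R^{2^d}$.
Split the $t$ variables into blocks of size $2^d$, padding the last block with zeros, and apply this identity to each block.
\end{proof}

\begin{Thm}\label{thm:simple-upper}
For all $m\ge1$ and $n\ge3$,
\[
\BS(m,n)\le\frac{9mn}{\min\{m,\ln n\}} .
\]
\end{Thm}
\begin{proof}
Let $s=\min\{m,\lfloor\log_3n\rfloor\}$, and split the rows into $\lceil m/s\rceil\le2m/s$ strips of at most $s$ rows.
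In one strip, let $t_S$ be the number of columns whose support is the row set $S$.
By Lemma~\ref{lem:HR}, the strip needs at most
\[
\sum_S\bigl(t_S+2^{|S|}\bigr)\le n+3^s\le2n
\]
squares. The total is at most $4mn/s$, and $\lfloor\log_3n\rfloor\ge\frac12\log_3n\ge\frac49\ln n$.
\end{proof}

\begin{Cor}\label{cor:linear}
For $3\le m\le n$,
\[
\frac1{10}\sqrt{\frac m{\ln n}}\le\frac{\BS(m,n)}{m+n}\le9\max\Bigl\{1,\frac m{\ln n}\Bigr\}.
\]
Hence, along any sequence of such pairs, $\BS(m,n)=O(m+n)$ if and only if $m=O(\ln n)$.
\end{Cor}
\begin{proof}
Combine Proposition~\ref{prop:random} and Theorem~\ref{thm:simple-upper} with $n\le m+n\le2n$.
\end{proof}

\section{Diagonal Biquadratic Forms}
Let $P=\sum_{i,j}a_{ij}x_i^2y_j^2$ with all $a_{ij}\ge0$. For a set $E$ of cells, write
\[
P[E]=\sum_{(i,j)\in E}a_{ij}x_i^2y_j^2 .
\]
The columns of $(a_{ij})$ may be pairwise nonproportional in every strip, so the grouping used above is not available.
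Instead we merge many terms with small coefficients into one square, and absorb the resulting cross terms into a few terms with large coefficients.
For an integer $K\ge2$, set
\[
h=K^2,\qquad T=h^{K-1}.
\]

\begin{Lem}[Absorption]\label{lem:absorb}
Let $I_1,\dots,I_K$ be disjoint sets of $h$ rows each, and let $J_1,\dots,J_K$ be disjoint sets of $T$ columns each, with union $J$.
Suppose that $a_{ij}\le1$ on every $I_p\times J_p$, and that $a_{ij}\ge1$ on $I_r\times J_p$ whenever $r\ne p$.
Then there is a set $E\subseteq(I_1\cup\dots\cup I_K)\times J$, with at least $h$ cells in each column of $J$, such that
\[
\sos(P[E])\le42K|J| .
\]
\end{Lem}
\begin{proof}
Label the columns of $J_p$ bijectively by the tuples in $\prod_{r\ne p}I_r$. Define
\[
D=\bigcup_{p=1}^K I_p\times J_p,\qquad
F=\{(i,j):j\in J,\ i\text{ is an entry of the label of }j\},
\]
and let $E=D\cup F$.
The sets $D$ and $F$ are disjoint, $|F|=(K-1)|J|$, and $a_{ij}\ge1$ on $F$.

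\noindent\textbf{Step 1: Reducing the coefficients on $D$.}
Let $\ell=\lceil\log_2h\rceil$. Since $h\ge4$, we have $\ell\le2.2\ln h$. For $(i,j)\in D$ write
\[
a_{ij}=\sum_{\nu=1}^\ell2^{-\nu}\varepsilon_{ij}^{(\nu)}+b_{ij},
\qquad\varepsilon_{ij}^{(\nu)}\in\{0,1\},\quad0\le b_{ij}\le2^{-\ell}\le\frac1h .
\]
For fixed $\nu$ and $p$, the digits $\varepsilon_{ij}^{(\nu)}$ on $I_p\times J_p$ define an $h\times T$ simple form.
As $\ln T=(K-1)\ln h\le h$, Theorem~\ref{thm:simple-upper} bounds its SOS rank by
\[
\frac{9hT}{(K-1)\ln h}\le\frac{18KT}{\ln h}.
\]
Summing over $\nu$ and $p$, all the digits together cost at most $40K^2T=40K|J|$ squares.
It remains to treat
\[
P'=\sum_{(i,j)\in D}b_{ij}x_i^2y_j^2+P[F].
\]

\noindent\textbf{Step 2: Merging the small terms.}
For $\omega=(\omega_1,\dots,\omega_K)\in I_1\times\dots\times I_K$, let $j_p(\omega)\in J_p$ be the column whose label is $\omega$ with the $p$-th entry deleted. Put
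\[
c_p(\omega)=\sqrt{b_{\omega_p,j_p(\omega)}},\qquad
L_\omega=\sum_{p=1}^Kc_p(\omega)\,x_{\omega_p}y_{j_p(\omega)} .
\]
Every cell of $D$ equals $(\omega_p,j_p(\omega))$ for exactly one pair $(\omega,p)$.
For $p\ne r$ we have
\[
\bigl(x_{\omega_p}y_{j_p(\omega)}\bigr)\bigl(x_{\omega_r}y_{j_r(\omega)}\bigr)
=\bigl(x_{\omega_p}y_{j_r(\omega)}\bigr)\bigl(x_{\omega_r}y_{j_p(\omega)}\bigr),
\]
and both cells on the right belong to $F$.
Consider the following quadratic form in independent variables $z_{ij}$, $(i,j)\in F$, where the inner sum runs over ordered pairs:
\[
Q(z)=\sum_{(i,j)\in F}a_{ij}z_{ij}^2-\sum_\omega\sum_{p\ne r}c_p(\omega)c_r(\omega)\,z_{\omega_p,j_r(\omega)}\,z_{\omega_r,j_p(\omega)} .
\]
Under the substitution $z_{ij}=x_iy_j$, we have $P'=\sum_\omega L_\omega^2+Q$.

\noindent\textbf{Step 3: Counting the squares.}
Every cell of $F$ equals $(\omega_r,j_p(\omega))$ for exactly $h$ triples $(\omega,p,r)$ with $p\ne r$, because the cell determines everything except $\omega_p$.
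Using $c_p(\omega)c_r(\omega)\le1/h$ and $|zz'|\le(z^2+z'^2)/2$, we see that the double sum in $Q$ is at most
\[
\frac1h\sum_\omega\sum_{p\ne r}z_{\omega_r,j_p(\omega)}^2=\sum_{(i,j)\in F}z_{ij}^2 .
\]
Since $a_{ij}\ge1$ on $F$, the form $Q$ is positive semidefinite.
It is therefore a sum of at most $|F|\le K|J|$ squares of linear forms in $z$, and these become bilinear forms under the substitution.
There are $h^K=K|J|$ forms $L_\omega$.
Together with Step 1, this gives at most $42K|J|$ squares.
\end{proof}

After a rescaling of the variables, every sufficiently large positive block contains this configuration.

\begin{Lem}\label{lem:find}
Let $s=32K^3$. Suppose that $a_{ij}>0$ on a block of $s$ rows and $4^s$ columns.
Then there are a nonempty set $J$ of these columns and a set $E$ of cells of the block in the columns $J$, with at least $K^2$ cells in each of them, such that $\sos(P[E])\le42K|J|$.
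\end{Lem}
\begin{proof}
Let $t=16KT\,2^s$. Since $16KT\le2^{4+2K^2}\le2^s$, we may restrict to $t$ columns of the block.

\noindent\textbf{Step 1: Rescaling.}
On this $s\times t$ block, minimize $\sum_{i,j}\xi_{ij}\ln a_{ij}$ subject to
\[
0\le\xi_{ij}\le1,\qquad\sum_i\xi_{ij}=2h\ \text{ for all }j,\qquad\sum_j\xi_{ij}=T2^s\ \text{ for all }i .
\]
The point $\xi_{ij}=1/(16K)$ is feasible.
The incidence matrix of a bipartite graph is totally unimodular, so there is an optimal solution with all $\xi_{ij}\in\{0,1\}$; see \cite{Sc86}.
By linear programming duality, there are real numbers $\alpha_i,\beta_j$ such that $\ln a_{ij}-\alpha_i-\beta_j$ is nonpositive where $\xi_{ij}=1$ and nonnegative where $\xi_{ij}=0$.
Replacing $x_i$ by $e^{-\alpha_i/2}x_i$ and $y_j$ by $e^{-\beta_j/2}y_j$ does not change any $\sos(P[E])$.
So, writing $S_j=\{i:\xi_{ij}=1\}$, we may assume that
\begin{equation}\label{eq:threshold}
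a_{ij}\le1\quad(i\in S_j),\qquad a_{ij}\ge1\quad(i\notin S_j).
\end{equation}

\noindent\textbf{Step 2: Selecting the rows and columns.}
Call a column $j$ \emph{frequent} if at least $T$ columns $l$ satisfy $S_l=S_j$.
Fewer than $T2^s\le t/2$ columns are not frequent.
Hence, for a uniformly random frequent column $j$, any given row lies in $S_j$ with probability at most $T2^s/(t/2)=1/(8K)$.

Choose frequent columns $j_1,\dots,j_{2K}$ uniformly and independently.
Call a row of $S_{j_p}$ \emph{private} if it lies in no $S_{j_r}$ with $r\ne p$.
The expected number of rows of $S_{j_p}$ that are not private is at most $2h\cdot2K/(8K)=h/2$.
By Markov's inequality, $S_{j_p}$ has at least $h$ private rows with probability at least $1/2$.
For some outcome this holds for at least $K$ indices $p$, say for $p=1,\dots,K$.

Let $I_p$ consist of $h$ private rows of $S_{j_p}$, and let $J_p$ consist of $T$ columns $l$ with $S_l=S_{j_p}$.
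The sets $I_p$ are disjoint. The sets $S_{j_1},\dots,S_{j_K}$ are distinct, so the sets $J_p$ are disjoint as well.
By \eqref{eq:threshold}, Lemma~\ref{lem:absorb} applies.
\end{proof}

\begin{Thm}\label{thm:diagonal}
For all $m\ge1$ and $n\ge3$,
\[
\BD(m,n)\le\frac{1200\,mn}{\min\{m,\ln n\}^{1/3}} .
\]
\end{Thm}
\begin{proof}
\textbf{Step 1: Forms with few rows.}
We first show that
\begin{equation}\label{eq:strip}
\BD(m,n)\le315\,m^{2/3}n+m8^m .
\end{equation}
Let $d_j$ be the number of positive coefficients in column $j$, and put $\Phi=\sum_jd_j^{2/3}\le m^{2/3}n$.

Suppose that $4^m$ columns have the same support, of size $d\ge256$.
Let $K=\lfloor(d/32)^{1/3}\rfloor\ge2$.
Then $32K^3\le d\le m$, and $d<32(K+1)^3<(5K)^3$.
Apply Lemma~\ref{lem:find} to a block inside these columns and their common support, and subtract the resulting form $P[E]$ from $P$.
Each column of $J$ loses at least $K^2$ positive coefficients, so $\Phi$ decreases by at least
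\[
|J|\bigl(d^{2/3}-(d-K^2)^{2/3}\bigr)\ge\tfrac23K^2d^{-1/3}|J|\ge\tfrac2{15}K|J| .
\]
Thus $\sos(P[E])\le42K|J|$ is at most $315$ times the decrease of $\Phi$.

Repeat this as long as possible, and then write each remaining term as one square.
A remaining column with $d_j<256$ costs $d_j\le7d_j^{2/3}$ squares.
Fewer than $2^m4^m$ other columns remain, and each costs at most $m$ squares.
Adding up all costs proves \eqref{eq:strip}.

\noindent\textbf{Step 2: Splitting into strips.}
For $n<16$ the stated bound exceeds $mn$, so assume $n\ge16$.
Let $s=\min\{m,\lfloor\log_{16}n\rfloor\}$, so that $s8^s\le16^s\le n$.
Split the rows into at most $2m/s$ strips of at most $s$ rows.
By \eqref{eq:strip}, each strip needs at most $316s^{2/3}n$ squares, and the total is at most $632\,mn/s^{1/3}$.
Finally, $s\ge\frac16\min\{m,\ln n\}$ and $632\cdot6^{1/3}<1200$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:diagonal} is an asymptotic result, and its constant is not optimized.
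It does not improve the known bounds for small formats in \cite{BDZ26,XCQ26a,XCQ26b}.
\end{remark}

\section{Toward the Exact Order for $n\times n$ Forms}
Theorems~\ref{thm:main} and~\ref{thm:diagonal}, together with \eqref{eq:BDZ} and $\BS\le\BD$, give the following comparison of the three classes.

\begin{Cor}\label{cor:exponent}
As $n\to\infty$,
\[
\frac{\ln\BS(n,n)}{\ln n}\to2,\qquad
\frac{\ln\BD(n,n)}{\ln n}\to2,\qquad
\frac{\BD(n,n)}{\BSR(n,n)}\to0 .
\]
\end{Cor}

The decompositions in the proof of Theorem~\ref{thm:simple-upper} have integer coefficients.
Among such decompositions, the order $n^2/\ln n$ is optimal.

\begin{Prop}\label{prop:integer}
For every $n\ge3$, some $n\times n$ simple form is not a sum of fewer than $n^2/(4\log_2n)$ squares of bilinear forms with integer coefficients.
\end{Prop}
\begin{proof}
Let $s=\lceil2\log_2n\rceil$, and choose $G\subseteq[n]\times[n]$ uniformly at random.
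It contains a set $I\times J$ with $|I|=|J|=s$ with probability at most $\binom ns^22^{-s^2}\le1/(s!)^2<1/2$.
Also $|G|\ge n^2/2$ with probability at least $1/2$.
Fix $G$ with $|G|\ge n^2/2$ and with no such set.

In an integer decomposition, each unit vector $\vC_e$ is a standard basis vector up to sign.
By Lemma~\ref{lem:gram}, cells that share a basis vector are pairwise opposite, and $s$ such cells would give a forbidden set $I\times J$.
So each basis vector is shared by at most $s-1<2\log_2n$ cells, and the bound follows.
\end{proof}

This argument does not extend to real coefficients, but it suggests the following statement, which we have not proved.

\begin{conjecture}\label{conj:order}
For $n\times n$ simple biquadratic forms,
\[
\BS(n,n)=\Theta\Bigl(\frac{n^2}{\ln n}\Bigr).
\]
\end{conjecture}

\section{Concluding Remarks}
The lower bounds $m+n$ and $z(m,n)$ for simple forms come from supports on which the Gram matrix must be the identity.
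Asking only that its Frobenius norm be small permits much denser supports, and this raises the lower bound to $(mn)^{1-o(1)}$.
Table~\ref{tab:bounds} compares the resulting bounds with the earlier ones in the square case.

\begin{table}[h]
\centering
\caption{Growth of the maximum SOS rank of $n\times n$ forms}\label{tab:bounds}
\begin{tabular}{c|c|c}
Class & Lower bound & Upper bound \\ \hline
Simple or diagonal, earlier & $2n$ \cite{XCQ26a}, $\Omega(n^{3/2})$ \cite{CQX26} & $O(n^2)$ \\
Simple, this paper & $n^2e^{-(\sqrt2+o(1))\sqrt{\ln n\ln\ln n}}$ & $9n^2/\ln n$ \\
Diagonal, this paper & $n^2e^{-(\sqrt2+o(1))\sqrt{\ln n\ln\ln n}}$ & $1200\,n^2/(\ln n)^{1/3}$ \\
All SOS forms \cite{BDZ26} & $(1-1/\sqrt2+o(1))n^2$ & $(1/\sqrt2+o(1))n^2$ \\
\end{tabular}
\end{table}

Besides Conjecture~\ref{conj:order}, two questions remain open.
One is whether $\BD(n,n)/\BS(n,n)$ is bounded.
The other is to find the smallest format in which $\BS(m,n)>z(m,n)$; Example~\ref{ex:small} shows that six rows are enough.

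\end{document}
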